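# A SHARP DEPTH RATIO FOR THE LOCAL STABILITY OF THE BRUGNANO–CASULLI SCHEME ON A HORIZONTAL BOTTOM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-implicit aquifer scheme of Brugnano and Casulli solves one piecewise linear system per time level and returns nonnegative depths whatever the time step. This paper determines how far that freedom extends to stability, for a closed, homogeneous, fully wet aquifer with a horizontal bottom. A steady flow resolved by the grid is locally stable for every time step if the ratio of its largest to its smallest depth is below $R_*=9.9908\ldots$. For every larger ratio and every time step, a domain and a smooth steady flow are constructed for which the scheme is unstable on all fine grids. If the depths in the fluxes are taken from a fixed linear combination of $m$ past levels, the best attainable threshold is asymptotic to $(8e^{\gamma}/\pi)m$, where $\gamma$ is Euler's constant. Two further examples show that a front at the grid scale can force $\Delta t=O(\Delta x^2)$, and that the resolution hypothesis is of optimal order.

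**Key words.** piecewise linear systems, semi-implicit methods, Boussinesq equation, unconditional stability, trigonometric polynomials.

**AMS subject classifications.** 65M12, 65M06, 76S05, 42A05.

## 1. Introduction

The water depth $H$ in a homogeneous phreatic aquifer with a horizontal bottom obeys the *Boussinesq equation*

$$\varepsilon H_t=\nabla\cdot(\kappa H\nabla H)+\varphi,$$

with porosity $\varepsilon$, hydraulic conductivity $\kappa$ and source $\varphi$. In Reference [2, eq. (3.3)] it is discretized by taking the surface elevation $\eta$ at the new time level and the depths in the fluxes at the old one. On a connected grid of $n\ge2$ square cells of side $\Delta x$, with an impermeable boundary, one step is the *piecewise linear system*

$$\max\{0,\eta^{\ell+1}\}+\nu\,T(\widehat H^\ell)\,\eta^{\ell+1}=H^\ell+\nu f,\qquad H^{\ell+1}=\max\{0,\eta^{\ell+1}\}. \tag{1.1}$$

Here $\widehat H^\ell=H^\ell$, $\nu=\kappa\Delta t/(\varepsilon\Delta x^2)$, $f=\Delta x^2\varphi/\kappa$, and

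$$[T(u)v]_i=\sum_{j\sim i}\frac{u_i+u_j}{2}\,(v_i-v_j),$$

where $j\sim i$ means that the two cells share a face. When the matrix is irreducible and the new water volume is positive, it is proved in [2] that (1.1) has a unique solution, which a Newton-type iteration finds in finitely many steps. No bound on $\Delta t$ is involved.

It is natural to ask whether stability is equally free of restrictions. A minimal requirement is that small perturbations of a steady flow decay. It is also natural to ask what can be gained by averaging or extrapolating the old depths, since this leaves the form of (1.1) intact. Accordingly, the more general choice

$$\widehat H^\ell=\max\Big\{0,\sum_{k=1}^m\alpha_kH^{\ell+1-k}\Big\},\qquad \alpha(z)=\sum_{k=1}^m\alpha_kz^k,\qquad \alpha(1)=1, \tag{1.2}$$

with fixed real weights will be considered. The scheme of [2] corresponds to $\alpha(z)=z$.

For positive steady states that are resolved by the grid, both questions are answered by the *depth ratio* $\max H/\min H$. Set

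$$L(\alpha)=\inf_{0<\theta<\pi}\ \frac{\pi+\theta}{2\,|\operatorname{Im}\alpha(e^{\mathrm i\theta})|}. \tag{1.3}$$

Below the ratio $e^{L(\alpha)}$, local stability holds in every domain and for every time step. Above it, there are counterexamples in suitable domains. For $\alpha(z)=z$ the infimum is attained when $\xi=\pi+\theta=4.4934\ldots$ solves $\tan\xi=\xi$, and the threshold is

$$R_*=\exp\Big(\tfrac12\sqrt{1+\xi^2}\Big)=9.9908\ldots.$$

Semi-implicit free-surface methods have been analyzed by the von Neumann method with constant coefficients (see, e.g., [3]). For (1.1), such an analysis about a flat surface gives stability for all $\Delta t$. Error estimates for linearly implicit schemes (see, e.g., [1, 4, 7]) can avoid any coupling between $\Delta t$ and $\Delta x$, but they concern a finite time interval and sufficiently small steps.

The linearization of (1.1) is an implicit-explicit method with an explicit drift. For such methods, stability is known under a mesh-independent bound on $\Delta t$ involving the drift velocity [11], or for all $\Delta t$ under a condition on a numerical range of the two matrices [8]. As $\Delta t\to\infty$ one obtains the Kačanov iteration, whose convergence for nonmonotone problems is usually proved for small data. The recent experiments in [6] suggest that such a condition is not sharp. The criterion given here does not restrict the size of the data or, on fine grids, the slope of a smooth surface. To our knowledge no sharp criterion of this kind was available.

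Section 2 establishes the threshold and finds its best possible growth with $m$. Section 3 solves two test problems analytically, and Section 4 summarizes the results and their scope.

## 2. The stability threshold

The linearized problem and an elementary property of (1.3) are derived first.

Every vector $H>0$ is a steady state of (1.1)–(1.2) for exactly one source, $f=T(H)H$, which depends on neither $\Delta t$ nor $\alpha$. This source is understood throughout. Its entries sum to zero, so the volume is conserved, and only starting levels with the same volume as $H$ are considered. For $i\sim j$ set

$$H_{ij}=\frac{H_i+H_j}{2},\qquad t_{ij}=\frac{H_i-H_j}{H_i+H_j}.$$

The abbreviation $a=\alpha(z)$ is used from now on. A complex number $z$ is called a *root* if there is a complex vector $u\neq0$ with $\sum_iu_i=0$ such that, for all $i$,

$$\frac{1-z}{\nu}\,u_i+\sum_{j\sim i}q_{ij}=0,\qquad q_{ij}=H_{ij}\big[(1+at_{ij})u_i-(1-at_{ij})u_j\big]. \tag{2.1}$$

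Since $q_{ji}=-q_{ij}$, the condition $\sum_iu_i=0$ follows from (2.1) when $z\ne1$. The state $H$ is called *stable* if there is no root with $|z|\le1$, and *unstable* if there is a root with $|z|<1$.

**LEMMA 2.1.** *A stable state attracts, at a geometric rate, all sufficiently close starting levels of the same volume. An unstable state is unstable in the sense of Lyapunov for the nonlinear scheme (1.1)–(1.2).*

*Proof.* Near $H$ the vector $[I+\nu T(\widehat H^\ell)]^{-1}(H^\ell+\nu f)$ is positive. Hence it solves (1.1), and it is the only solution by [2, Theorem 2.6]. One step is therefore a smooth map of the last $m$ levels, with linearization

$$u^{\ell+1}-u^\ell+\nu T(H)u^{\ell+1}+\nu\sum_{k=1}^m\alpha_kT(u^{\ell+1-k})H=0.$$

The substitution $u^\ell=z^{-\ell}u$ gives (2.1). Moreover, $z=0$ is not a root, because $I+\nu T(H)$ is positive definite. Thus the nonzero eigenvalues of the Jacobian are the reciprocals of the roots, and the principle of linearized stability applies. ∎

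**REMARK 1.** Let $\Lambda=T(\mathbf 1)$ be the Laplacian matrix of the grid. Then $T(H)u+T(u)H=\Lambda\operatorname{diag}(H)u$, and this matrix has positive eigenvalues on the vectors with zero sum. Every positive steady state is therefore locally attracting both in continuous time and for the fully implicit Euler scheme. The instabilities below are caused by the time lag alone.

**LEMMA 2.2.** *Let $L=L(\alpha)$, and set $\arg 0=0$.*

(i) *If $0\le l<L$, there is $\beta_0<\pi$ such that $l\,|\operatorname{Im}\alpha(z)|+|\arg(1-z)|\le\beta_0$ for all $|z|\le1$.*

(ii) *If $l>L$, there are $c\in\{l,-l\}$, $\tau>0$ and $|z_0|<1$ such that*

$$1+\frac{1-z_0}{\tau}\,e^{-c\,\alpha(z_0)}=0. \tag{2.2}$$

*Proof.* For $0<\theta\le\pi$ one has $\arg(1-e^{\mathrm i\theta})=-(\pi-\theta)/2$. By (1.3) and conjugation, the inequality

$$L\,|\operatorname{Im}\alpha(z)|+|\arg(1-z)|\le\pi$$

holds on the unit circle. It also holds inside, because the four functions $\pm L\operatorname{Im}\alpha(z)\pm\arg(1-z)$ are bounded and harmonic, hence Poisson integrals of their boundary values. A convex combination with $|\arg(1-z)|\le\pi/2$ gives (i), with $\beta_0=\frac\pi2(1+l/L)$.

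If $l>L$, choose $\theta\in(0,\pi)$ and $c=\pm l$ so that $c\operatorname{Im}\alpha(e^{\mathrm i\theta})>(\pi+\theta)/2$. The function $c\operatorname{Im}\alpha(z)-\arg(1-z)$ vanishes at $0$ and exceeds $\pi$ at $e^{\mathrm i\theta}$. It therefore equals $\pi$ at an interior point $z_0$ of that radius. There $(1-z_0)e^{-c\alpha(z_0)}$ is real and negative, which proves (ii). ∎

Let $\lambda$ be the smallest positive eigenvalue of $\Lambda$, so that $\lambda\le8$. The resolution of $H$ is measured by

$$\omega=\max_{i\sim j}\,|\log(H_i/H_j)|.$$

**THEOREM 2.3.** *Let $1\le R<e^{L(\alpha)}$. There is $c_0>0$, depending only on $\alpha$ and $R$, such that on any connected grid every positive state with depth ratio at most $R$ and*

$$\omega^3\le c_0\sqrt\lambda \tag{2.3}$$

*is stable for all $\Delta t>0$.*

*Proof.* Below, $C$ denotes constants depending only on $\alpha$ and $R$. Let $l=\log R$ and write $\psi_i=\log H_i-\text{const}$, with $|\psi_i|\le l/2$. Suppose that $z$ is a root with $|z|\le1$, and put

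$$u_i=e^{-a\psi_i}w_i .$$

This is Slotboom's change of variables [9], with a complex exponent. On a given face let $d=\psi_i-\psi_j$ and $\psi_{ij}=(\psi_i+\psi_j)/2$, so that $t_{ij}=\tanh(d/2)$. Then

$$q_{ij}=H_{ij}e^{-a\psi_{ij}}\big[p_{ij}(w_i-w_j)+r_{ij}(w_i+w_j)\big],$$

where

$$p_{ij}=\cosh\frac{ad}2-at_{ij}\sinh\frac{ad}2,\qquad r_{ij}=at_{ij}\cosh\frac{ad}2-\sinh\frac{ad}2 .$$

Taylor's formula gives $|p_{ij}-1|\le C\omega^2$ and $|r_{ij}|\le C\omega^3$. Multiplying (2.1) by $\bar w_i$ and summing, one obtains

$$\frac{1-z}{\nu}\sum_ie^{-a\psi_i}|w_i|^2+\sum_{\text{faces}}H_{ij}e^{-a\psi_{ij}}\Big[p_{ij}|w_i-w_j|^2+r_{ij}(w_i+w_j)(\bar w_i-\bar w_j)\Big]=0. \tag{2.4}$$

Multiply (2.4) by $e^{-\mathrm i\beta/2}$, where $\beta=\arg(1-z)$. By Lemma 2.2(i), this brings all the numbers $(1-z)e^{-a\psi_i}$ and $e^{-a\psi_{ij}}$ into the sector $|\arg|\le\beta_0/2<\pi/2$. Take real parts, discard the first term, which is then nonnegative, and divide by $\min H$. With $D^2=\sum_{\text{faces}}|w_i-w_j|^2$, the result is

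$$D^2\le C\big(\omega^2D^2+\omega^3\|w\|_2\,D\big). \tag{2.5}$$

Next, let $w_*$ be the mean of $w$, so that $\|w-w_*\mathbf 1\|_2\le D/\sqrt\lambda$. Since $\sum_ie^{-a\psi_i}w_i=0$ and $\operatorname{Re}e^{-a\psi_i}\ge1/C$,

$$n|w_*|\le C\Big|\sum_ie^{-a\psi_i}(w_i-w_*)\Big|\le C\sqrt n\,D/\sqrt\lambda .$$

Consequently,

$$\|w\|_2\le CD/\sqrt\lambda . \tag{2.6}$$

Thus $D^2\le C(\omega^2+\omega^3/\sqrt\lambda)D^2$. For small $c_0$, condition (2.3) and $\lambda\le8$ force $D=0$. Then $w=0$ by (2.6), a contradiction. ∎

In what follows, a *domain* is the interior of a finite union of lattice squares, assumed connected. Its grids are obtained by dividing each square into $N\times N$ cells, and functions are sampled at the cell centers.

**REMARK 2.** In a fixed domain $\lambda\ge\text{const}\cdot\Delta x^2$, by the discrete Poincaré inequality (see, e.g., [5]). Hence (2.3) holds on all fine grids for any fixed $H$ that is positive on the closed domain and Hölder continuous with exponent larger than $1/3$.

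In the proof above, the extreme phases occur when water is stored at one extreme depth and meets resistance at the other. This suggests two basins joined by a narrow channel. For an integer $W\ge2$ let

$$A(x)=1\quad(|x|<1),\qquad A(x)=W\quad(1<|x|<2)$$

be the relative width of the aquifer. For $U,V$ in the Sobolev space $\mathcal H^1(-2,2)$ define

$$B_z(U,V)=\int_{-2}^2A\Big[(HU'+aH'U)\,\overline{V'}+\frac{1-z}{\tau W}\,U\overline V\Big]dx .$$

The number $z$ is called a *limit root* if $B_z(U,\cdot)=0$ for some $U\ne0$.

**LEMMA 2.4.** *Let $R>e^{L(\alpha)}$. There are $W$, $\tau>0$, and a positive function $H\in C^\infty[-2,2]$ with depth ratio $R$, constant near $\{1\le|x|\le2\}$, such that the limit roots are isolated and one of them lies in $|z|<1$.*

*Proof.* Take $c,\tau,z_0$ from Lemma 2.2(ii), with $l=\log R$. Let $H$ be smooth, even and monotone in $|x|$, with $H=1$ for $|x|\le1-1/W$ and $H=e^c$ for $|x|\ge1-1/(2W)$. In terms of $w=H^aU$ and $J=A(HU'+aH'U)$, the equation $B_z(U,\cdot)=0$ reads

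$$w'=\frac{H^{a-1}}{A}\,J,\qquad J'=\frac{(1-z)AH^{-a}}{\tau W}\,w, \tag{2.7}$$

with $J(\pm2)=0$. The limit roots are thus the zeros of the entire function $z\mapsto J(2)$ obtained from $w(-2)=1$, $J(-2)=0$. This function does not vanish at $z=0$, since $B_0$ is positive definite. Its zeros are therefore isolated.

Now solve (2.7) with $w(0)=0$, $J(0)=1$, and put $g_W(z)=J(2)$. For this solution $J$ is even, so every zero of $g_W$ is a limit root. As $W\to\infty$, the two coefficients in (2.7) converge in $L^1(0,2)$, locally uniformly in $z$. Their limits are $1$ and $0$ on $(0,1)$, and $0$ and $(1-z)e^{-ca}/\tau$ on $(1,2)$. By Gronwall's inequality,

$$g_W(z)\to1+\frac{1-z}{\tau}\,e^{-c\,\alpha(z)}$$

locally uniformly. The limit vanishes at $z_0$ by (2.2), but not at $0$. By Hurwitz's theorem, $g_W$ has a zero in the open unit disk for large $W$. ∎

The next theorem transfers this root to the actual scheme.

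**THEOREM 2.5.** *Let $R>e^{L(\alpha)}$ and $\Delta t>0$. There are a domain, a positive $C^\infty$ function $H$ with depth ratio $R$, and $\rho<1$, such that on every sufficiently fine grid there is a root with $|z|\le\rho$.*

*Proof.* Multiplying $H$ by a positive constant and dividing $\Delta t$ by the same constant leaves the roots unchanged. It is therefore enough to treat one value of $\Delta t$. Take $W,\tau,H$ from Lemma 2.4 and let $\kappa\Delta t/\varepsilon=\tau W$. Choose a closed disk $\mathcal D\subset\{|z|<1\}$, centered at a limit root $z_1$, with no limit root on $\partial\mathcal D$. For integers $M,N\geq1$ consider

$$\Omega_\delta=\{|x|<2,\ 0<y<\delta A(x)\},\qquad \delta=1/M,\qquad \Delta x=\delta/N,$$

with $A(\pm1)=1$. It will be shown that, for some $M$, there is a root in $\mathcal D$ for all $N\ge M$. Assume the contrary. Then there is a sequence of grids, with $M,N\to\infty$, none of which has a root in $\mathcal D$.

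On these grids define

$$|u|_0^2=\frac{\Delta x^2}{\delta}\sum_i|u_i|^2,\qquad \|u\|^2=|u|_0^2+\frac1\delta\sum_{\text{faces}}|u_i-u_j|^2,$$

$$b_z(u,v)=\frac{1-z}{\tau W}\,\frac{\Delta x^2}{\delta}\sum_iu_i\bar v_i+\frac1\delta\sum_{\text{faces}}q_{ij}(\bar v_i-\bar v_j).$$

Let $F(z)$ be the operator representing $b_z$ in the inner product of $\|\cdot\|$. It is a polynomial in $z$ and, by assumption, it is invertible on $\mathcal D$. Since

$$q_{ij}=H_{ij}(u_i-u_j)+\tfrac a2(H_i-H_j)(u_i+u_j),\qquad |H_i-H_j|\le C\Delta x,$$

Young's inequality gives, uniformly in the grid and in $z\in\mathcal D$,

$$\|u\|^2\le C\big(|b_z(u,u)|+|u|_0^2\big). \tag{2.8}$$

The following compactness property is needed. Every sequence of grid functions with $\|u\|\le1$ has a subsequence for which, with some $U\in\mathcal H^1(-2,2)$,

$$|u|_0^2\to\int_{-2}^2A|U|^2dx,\qquad b_z(u,v)\to B_{z_*}(U,V),\qquad b_z(v,u)\to B_{z_*}(V,U). \tag{2.9}$$

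Here $z\to z_*$ is any convergent sequence, and $v$ is sampled from any continuous $V(x)$ that is smooth on $[-2,-1]$, $[-1,1]$ and $[1,2]$.

To prove (2.9), put $y=\delta Y$ and regard $u$ as a piecewise constant function on the fixed domain $\Omega_1$. Then $|u|_0$ is its $L^2$ norm and, in terms of difference quotients,

$$\|u\|^2=\|u\|_{L^2}^2+\|D_xu\|_{L^2}^2+\delta^{-2}\|D_Yu\|_{L^2}^2 .$$

The domain $\Omega_1$ is the union of the rectangles $(-2,2)\times(0,1)$, $(-2,-1)\times(0,W)$ and $(1,2)\times(0,W)$. On each of them take the bilinear interpolant of $u$, continued constantly across the boundary half cells. It is bounded in $\mathcal H^1$, its $Y$-derivative tends to zero in $L^2$, and it differs from $u$ by $o(1)$ in $L^2$. By Rellich's theorem, along a subsequence $u\to U(x)$ strongly and $D_xu\to U'$ weakly in $L^2(\Omega_1)$. The first rectangle shows that $U\in\mathcal H^1(-2,2)$.

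Since $v$ and $H$ do not depend on $Y$, only differences in the $x$ direction enter $b_z(u,v)$ and $b_z(v,u)$. Moreover, $v$, $H$ and their difference quotients converge boundedly and almost everywhere. This proves (2.9).

Now choose $V\ne0$ with $B_{z_1}(V,\cdot)=0$. By (2.7) it has the smoothness required above, and its samples $v$ have norms bounded away from zero. One has $\|F(z_1)v\|=b_{z_1}(v,u)$ for some $u$ with $\|u\|=1$. By (2.9) this tends to zero along a subsequence, so that $\|F(z_1)^{-1}\|\to\infty$.

By the maximum principle for $F(z)^{-1}$, there are then points $z\in\partial\mathcal D$ and vectors $u$ with $\|u\|=1$ and $\|F(z)u\|\to0$. Along a further subsequence $z\to z_*\in\partial\mathcal D$, and (2.9) yields $B_{z_*}(U,\cdot)=0$. Hence $U=0$ and $|u|_0\to0$. Since also $b_z(u,u)\to0$, this contradicts (2.8). ∎

In this example the discrete sources converge uniformly to the smooth function $-\kappa(H^2/2)''$, and the amplification per time step is at least $1/\rho$ on all fine grids. Refinement in space is therefore no remedy.

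The domain in Theorem 2.5 depends on $R$. For large time steps there is a second threshold, which is the same in every domain. Set

$$L_\infty(\alpha)=\pi\Big/\max_{|z|\le1}|\operatorname{Im}\alpha(z)| .$$

For the scheme of [2] one has $e^{L_\infty}=e^\pi=23.14\ldots$.

**THEOREM 2.6.** (i) *If $1\le R<e^{L_\infty(\alpha)}$, there is $c_0=c_0(\alpha,R)>0$ such that every positive state with depth ratio at most $R$ that satisfies (2.3) is stable whenever $\nu\lambda\min H\ge1/c_0$.*

(ii) *If $R>e^{L_\infty(\alpha)}$, every domain $\Omega$ carries a positive $C^\infty$ function $H(x)$ with depth ratio $R$ which, on each sufficiently fine grid, is unstable for all sufficiently large $\Delta t$.*

*Proof.* In case (i) the numbers $e^{-a\psi_i}$ and $e^{-a\psi_{ij}}$ lie in a fixed sector $|\arg|\le\beta_0/2<\pi/2$, so (2.6) still holds. Take the real part of (2.4) without rotating it. By (2.6), its first term adds at most $CD^2/(\nu\lambda\min H)$ to the right-hand side of (2.5), and the proof ends as before.

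In case (ii) there is $|z_0|<1$ with $\operatorname{Im}\alpha(z_0)=\pi/\log R$, so that $R^{-\alpha(z_0)}$ is negative. Let $H=1$ for $x<x_0$ and $H=R$ for $x>x_0$. For a suitable $x_0$ the function

$$g(z)=\int_\Omega H^{-\alpha(z)}\,dx\,dy$$

vanishes at $z_0$, while $g(0)>0$. By Hurwitz's theorem a zero in the open unit disk persists when the jump is replaced by a short, smooth, monotone transition.

On a fine grid define $u$, constant on each column, by $u=1$ on the leftmost column and $q_{ij}=0$ on all faces. Across a face between two columns,

$$\log\frac{u_j}{u_i}=2\operatorname{artanh}(at_{ij})=a\log\frac{H_i}{H_j}+O(\Delta x^3).$$

Hence $\Delta x^2\sum_iu_i\to g(z)$ locally uniformly, and on each fine grid $\sum_iu_i$ vanishes at some $z_1$ in the open unit disk.

Finally, consider the determinant of system (2.1) on the vectors with zero sum. It is a polynomial in $z$ and $1/\nu$. For $1/\nu=0$ it vanishes at $z_1$ and not at $0$. It therefore has a zero near $z_1$ for all large $\nu$. ∎

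Thus no choice of weights in (1.2) is unconditionally stable for all smooth steady flows, whatever the domain. The last result of this section shows how much can be gained from additional time levels. Let $R_m$ be the supremum of $e^{L(\alpha)}$ over all real weights $\alpha_1,\dots,\alpha_m$ with sum one.

**THEOREM 2.7.** *Let $N=m+1$ and $\theta_k=(2k-1)\pi/N$. Then*

$$\log R_m\le S_m:=\frac1N\sum_{0<\theta_k<\pi}(\pi+\theta_k)\cot\frac{\theta_k}2 ,$$

*and, with $\gamma$ denoting Euler's constant,*

$$\lim_{m\to\infty}\frac{R_m}{m}=\frac{8e^\gamma}{\pi}=4.535\ldots.$$

*Proof.* This is a weighted form of Szegő's extremal problem for conjugate trigonometric polynomials [10]. For $1\le j\le m$,

$$\cot\frac\theta2\,\sin j\theta=1+2\sum_{p=1}^{j-1}\cos p\theta+\cos j\theta .$$

The mean of the right-hand side over the $N$ nodes $\theta_k\in(-\pi,\pi]$ is $1$. By symmetry, every sine polynomial $s(\theta)=\sum_{j=1}^ms_j\sin j\theta$ therefore satisfies

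$$\sum_{j=1}^ms_j=\frac2N\sum_{0<\theta_k<\pi}s(\theta_k)\cot\frac{\theta_k}2 . \tag{2.10}$$

For $s(\theta)=L(\alpha)\operatorname{Im}\alpha(e^{\mathrm i\theta})$, equations (1.3) and (2.10) give $L(\alpha)\le S_m$.

For the opposite bound, Jackson's interpolation is used (see, e.g., [12, Chapter X]). The kernel

$$\Phi(\theta)=\Big(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\Big)^2$$

is a nonnegative trigonometric polynomial of degree $m$. It satisfies $\Phi(\theta_j-\theta_k)=\delta_{jk}$ and $\sum_k\Phi(\theta-\theta_k)=1$. Let $\chi$ be the odd $2\pi$-periodic function equal to $(\pi+\theta)/2$ on $(0,\pi)$, with $\chi(\pi)=0$, and put

$$s(\theta)=\sum_k\chi(\theta_k)\Phi(\theta-\theta_k).$$

This is a sine polynomial of degree at most $m$, and by (2.10) its coefficients sum to $S_m$. Let $d_k$ be the distance from $\theta$ to $\theta_k$ on the circle. Then $\Phi(\theta-\theta_k)\le\min\{1,\pi^2/(Nd_k)^2\}$ and $|\theta_k|\le|\theta|+d_k$. Thus, for $0<\theta<\pi$,

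$$|s(\theta)|\le\frac{\pi+\theta}2+\frac12\sum_kd_k\Phi(\theta-\theta_k)\le\frac{\pi+\theta}{2}\Big(1+C\,\frac{\log N}N\Big).$$

The weights $\alpha_j=s_j/S_m$ therefore have $L(\alpha)\ge S_m/(1+CN^{-1}\log N)$.

It remains to evaluate $S_m$. Separating the singular part $2\pi/\theta$ of the summand leaves a Riemann sum, so that

$$S_m=\sum_{k=1}^{\lfloor N/2\rfloor}\frac2{2k-1}+\frac1{2\pi}\int_0^\pi\Big[(\pi+\theta)\cot\frac\theta2-\frac{2\pi}\theta\Big]d\theta+o(1).$$

The first term is $\log(2N)+\gamma+o(1)$. The second equals $\log(4/\pi)$, because

$$\int_0^\pi\Big(\cot\frac\theta2-\frac2\theta\Big)d\theta=2\log\frac2\pi,\qquad \int_0^\pi\theta\cot\frac\theta2\,d\theta=2\pi\log2 .$$

Hence $\log R_m=S_m+o(1)=\log(8N/\pi)+\gamma+o(1)$. ∎

**REMARK 3.** Since $S_2=4\pi\sqrt3/9$, a second level cannot raise the threshold above $11.3$. Linear extrapolation, $\alpha(z)=2z-z^2$, lowers it below $2.75$, as is seen by taking $\theta=2\pi/3$ in (1.3).

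## 3. Test problems

Both problems of this section are posed on a square, with data that depend on the grid. The depth and the perturbation vary only with the column index $k$.

The first problem concerns the scheme of [2] at a steep front. On a grid with $9M+5$ columns take

$$H=(\underbrace{1,\dots,1}_{M},\,2,\,4,\,8,\,16,\,32,\,\underbrace{64,\dots,64}_{8M}). \tag{3.1}$$

This flow is maintained by injecting water along one column and withdrawing it along the six columns to its left.

**PROPOSITION 3.1.** *Let $\alpha(z)=z$. There is a constant $C_0$ such that the state (3.1) is unstable whenever $M\ge C_0$ and $\Delta t\ge C_0\,\varepsilon\Delta x^2/\kappa$. As $\min\{M,\nu\}\to\infty$, there are roots with*

$$\frac1{|z|}\to\frac{\sqrt2+\sqrt3}{3}=1.0487\ldots.$$

*Proof.* Let $\zeta=(3-z)/(3+z)$, and let $z_0$ be the point where $\zeta=2^{-1/2}e^{\mathrm i\pi/6}$. Then $1+8\zeta^6$ vanishes at $z_0$, and

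$$|z_0|^2=9\,\frac{3-\sqrt6}{3+\sqrt6}=\frac9{(\sqrt2+\sqrt3)^2}<1 .$$

All limits below are taken as $\min\{M,\nu\}\to\infty$, uniformly for $z$ in a small disk about $z_0$. Put $\sigma=(1-z)/\nu$.

Consider a plateau of $p$ columns and depth $h$. Counting columns from the wall, the solutions of (2.1) on it are the multiples of $\cosh((k-\frac12)\mu)$, where $4h\sinh^2(\mu/2)=\sigma$. One may take $\mu=(1+o(1))\sqrt{\sigma/h}$, which lies in the sector $|\arg\mu|\le\pi/3$. In this sector $|\tanh\xi|$ is comparable to $\min\{|\xi|,1\}$. The sum of $u$ over the plateau, divided by its value in the innermost column, is therefore

$$Y=\frac{\sinh p\mu}{2\sinh(\mu/2)\cosh((p-\frac12)\mu)}=(1+o(1))\,\frac{\tanh p\mu}{\mu}.$$

Let the indices $1$ and $2$ refer to the left and right plateaus. Then $|Y_1|\to\infty$ and $\sigma Y_1\to0$. Moreover, $8M\mu_2=(1+o(1))M\mu_1$, and $\xi(\log\tanh\xi)'=2\xi/\sinh2\xi$ is bounded in the sector. Hence $Y_2/Y_1\to8$.

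Normalize the left solution by $u_M=1$ and continue it by (2.1) up to column $M+6$. The fluxes through the six faces of the front are $-\sigma(Y_1+O(1))=o(1)$, and $t_{k,k+1}=-1/3$ there. Hence $u_{M+6}=\zeta^6+o(1)$. Complete $u$ by the matching multiple of the right solution.

All the equations (2.1) now hold, except possibly that of column $M+6$. Since their left-hand sides sum to $\sigma\sum_ku_k$, this last equation is equivalent to

$$0=\frac1{Y_1}\sum_ku_k=1+8\zeta^6+o(1).$$

The middle expression is analytic in $z$, and Hurwitz's theorem gives roots converging to $z_0$. ∎

For this flow, stability of the semi-implicit scheme requires a time step of the same order as that of an explicit method.

The second problem shows that (2.3) cannot be weakened, except in the value of the constant. Take the unit square with $\Delta x=1/N$, where $N$ is a multiple of $3$, and let

$$H=(1,\,e^d,\,e^{2d},\,1,\,e^d,\,e^{2d},\,\dots),\qquad d^3=6K\Delta x . \tag{3.2}$$

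For fixed $K>0$ the depth ratio tends to $1$. Since $\sqrt\lambda=2\sin(\pi\Delta x/2)\ge2\Delta x$, one has $\omega^3=8d^3\le24K\sqrt\lambda$.

**PROPOSITION 3.2.** *For any weights in (1.2), any $\Delta t>0$ and any $\rho\in(0,1)$, there is $K$ such that the state (3.2) has a root with $|z|<\rho$ for all large $N$.*

*Proof.* Put $s=(1-z)\varepsilon/(\kappa\Delta t)$ and $J_k=-q_{k,k+1}/\Delta x$. Then (2.1) becomes

$$J_k=J_{k-1}+s\Delta x\,u_k,\qquad u_{k+1}=\zeta_ku_k+(1+O(d))\Delta x\,J_k,\qquad \zeta_k=\frac{1+at_{k,k+1}}{1-at_{k,k+1}} .$$

Starting from $u_1=1$ and $J_0=0$, a number $z\ne1$ is a root if $J_N=0$. Extend $H$ periodically and let $d_k=\log(H_k/H_{k+1})$. Then

$$\log\zeta_k=2\operatorname{artanh}\Big(a\tanh\frac{d_k}2\Big)=ad_k+\frac{a^3-a}{12}\,d_k^3+O(d^5).$$

Over one period $d_k$ takes the values $-d,-d,2d$. The linear terms cancel, whereas the cubes add up to $6d^3$. Three steps of the map $(u_k,J_{k-1})\mapsto(u_{k+1},J_k)$ therefore have the matrix

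$$I+3\Delta x\,E+o(\Delta x),\qquad E=\begin{pmatrix}b&1\\ s&0\end{pmatrix},\qquad b=K(a^3-a).$$

It follows that, locally uniformly in $z$,

$$J_N\to(e^E)_{21}=s\,e^{b/2}\,\frac{\sinh r}{r},\qquad r^2=\frac{b^2}4+s .$$

The limit is an entire function of $z$ and is positive at $z=0$. It vanishes when $r^2=-\pi^2$, that is, when

$$\big(\alpha(z)^3-\alpha(z)\big)^2+\frac{4(s+\pi^2)}{K^2}=0 .$$

The first term is a nonzero polynomial vanishing at $z=0$. For large $K$ this equation thus has a solution with $|z|<\rho$. Hurwitz's theorem, applied as $N\to\infty$, completes the proof. ∎

A ripple of relative height $O(\Delta x^{1/3})$ can therefore produce an arbitrarily large amplification per time step.

## 4. Conclusions

The local stability of the Brugnano–Casulli scheme has been studied at positive steady states of a closed, homogeneous aquifer with a horizontal bottom.

For resolved flows, stability holds for every time step below the depth ratio $9.9908\ldots$, and no larger constant is valid in all domains. For large time steps the threshold is $e^\pi$ in every domain.

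Within the family (1.1)–(1.2), guaranteeing unconditional stability of resolved flows up to a large depth ratio $R$, in all domains, takes $(\pi e^{-\gamma}/8+o(1))R$ stored time levels. This number is both necessary and sufficient.

For a prescribed domain, such as the square, the threshold of the original scheme for stability at all time steps has only been located between $9.9908\ldots$ and $e^\pi$. Large perturbations, sloping bottoms and steady states with dry cells have not been treated.
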